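# One Streak Too Many? A Counting Proof of the Streak Selection Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miller and Sanjurjo (2018) proved that, in a finite sequence of independent trials with success probability $p$, the expected proportion of successes after $k$ consecutive successes is below $p$. We prove their theorem in full with a single count, in which one success is deleted and the ways of putting it back are enumerated. The count expresses the expected proportion exactly as $p$ times an average of numbers between $1/2$ and $1$. It also gives the sign of the bias in the difference statistic of the hot hand literature, and it applies when the probability of success depends on the last $k$ outcomes.

## 1 Introduction

Nora has a list of coin flips on which she has circled every flip that comes right after a heads. She erases one circled heads, closes the gap, and asks a friend where it might have been. If the shortened list contains $s$ heads, there are $s$ possible answers, one after each of them. But putting the flip back makes $s+1$ heads, and hence $s+1$ circled flips, unless the list ends in a heads. So there are $s$ places for the missing heads, and in each it adds only $1/(s+1)$ to the proportion of heads among the circled flips.

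We show that this shortfall, $s/(s+1)$ in place of $1$, accounts exactly for the *streak selection bias* discovered by Miller and Sanjurjo (2018; henceforth MS). It does so for every sequence length, streak length, and probability of success.

Table 1 carries out the count for four flips of a fair coin. Each circled heads in each four-flip sequence appears exactly once, in the row of the three-flip sequence left by erasing it. The sum of the proportions over all four-flip sequences is therefore the sum of the last column, $17/3$. The proportion is defined for $2\times 7$ sequences, namely those that begin with an entry of the first column. Its expectation is thus one-half of the average of the last column, or $17/42$.

**Table 1.** *Column two shows every way of inserting a heads (bold) directly after a heads. The weight of a row is the number of insertions divided by the number of circled flips in each resulting sequence.*

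| Three flips | Insertions | Circled flips | Weight |
|:--|:--|:-:|:-:|
| HTT | H**H**TT | 2 | 1/2 |
| THT | TH**H**T | 2 | 1/2 |
| HHT | H**H**HT, HH**H**T | 3 | 2/3 |
| TTH | TTH**H** | 1 | 1 |
| THH | TH**H**H, THH**H** | 2 | 1 |
| HTH | H**H**TH, HTH**H** | 2 | 1 |
| HHH | H**H**HH, HH**H**H, HHH**H** | 3 | 1 |
| Average | | | 17/21 |

The closest earlier work is the proof in MS, which is the simplest we know of that covers every streak length $k$. It draws one of the selected trials at random and conditions on its position. Bayes' rule then reduces the problem to comparing two likelihoods, with the last trial treated separately. The comparison rests on monotonicity: changing a failure to a success enlarges the selected set.[^1] Rinott and Bar-Hillel (2015) and Janisch (2024) give other derivations of the expected proportion for $k=1$. Janisch remarks that his method does not seem to extend well to longer streaks.

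The proof given here regroups the finite sum that defines the expectation.[^2] It needs no auxiliary random trial, no Bayes' rule, and no comparison of likelihoods. Every step is an equality until the last, which is $s/(s+1)<1$.

Section 2 states the theorem and draws out what the count says about the size of the bias. Section 3 treats the statistic that Gilovich, Vallone, and Tversky (1985) used to test for the hot hand. Complete proofs are in the appendices, and they rely on no outside results.

## 2 The Streak Selection Bias

Fix $k\ge1$, and write $1$ for success and $0$ for failure. The *selected* trials of $\mathbf x\in\{0,1\}^n$, and the proportion of successes among them, are

$$
I_k(\mathbf x):=\{t\in\{k+1,\dots,n\}: x_{t-k}=\dots=x_{t-1}=1\},
\qquad
\hat P_k(\mathbf x):=\frac{\sum_{t\in I_k(\mathbf x)}x_t}{|I_k(\mathbf x)|}.
$$

The proportion is defined when $I_k(\mathbf x)\neq\emptyset$.

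A *streak* is a block of $k$ consecutive ones. Overlapping blocks are counted separately, so a maximal run of $\ell\ge k$ ones contains $\ell-k+1$ streaks. The *weight* of a sequence $\mathbf y$ with $s$ streaks is

$$
w(\mathbf y):=
\begin{cases}
1 & \text{if } \mathbf y \text{ ends in a streak},\\[2pt]
s/(s+1) & \text{otherwise.}
\end{cases}
$$

The inequality in the following statement is Theorem 1 of MS. We have not seen the identity elsewhere.

**Theorem 1.** *Suppose $n\ge3$, $1\le k\le n-2$, and $0<p<1$. Let $\mathbf X=(X_1,\dots,X_n)$ have independent Bernoulli$(p)$ entries, put $\mathbf Y:=(X_1,\dots,X_{n-1})$, and let $F$ be the event $I_k(\mathbf X)\ne\emptyset$. Then*

$$
E\big[\hat P_k(\mathbf X)\mid F\big]\;=\;p\,E\big[w(\mathbf Y)\mid F\big]\;<\;p. \tag{1}
$$

**Outline of Proof:** The proof, in Appendix A.1, sorts the selected successes as Table 1 does. A sequence of length $n-1$ with $s$ streaks has $s$ places where a selected success can be inserted. Each insertion multiplies the probability by $p$ and creates one more streak. The result has $s$ selected trials if it ends in a streak, and $s+1$ otherwise.

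### 2.1 Quantifying the bias

On $F$ the weight is at least $1/2$, and it equals $1$ with positive probability. Identity (1) therefore bounds the expected proportion from both sides:

$$
\frac p2<E\big[\hat P_k(\mathbf X)\mid F\big]<p .
$$

The constant $1/2$ cannot be raised, for any $k$. As $p\to0$, the law of $\mathbf Y$ given $F$ tends to the uniform law on the sequences that contain a streak and have the fewest ones. These are the $n-k$ sequences made of one streak and zeros elsewhere. One has weight $1$ and the rest have weight $1/2$. Hence $E[\hat P_k(\mathbf X)\mid F]/p$ tends to $\frac12+\frac1{2(n-k)}$, which approaches $1/2$ as $n$ grows.

For $k=1$, identity (1) reduces to a binomial sum. Appendix A.2 evaluates it and recovers Theorem 2 of MS, in the form given by Janisch (2024):

$$
E\big[\hat P_1(\mathbf X)\mid F\big]=\frac{p}{1-(1-p)^{n-1}}-\frac{1-p}{n-1}. \tag{2}
$$

## 3 Application to the Hot Hand

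Gilovich, Vallone, and Tversky (1985) compared a player's hit rate after $k$ hits with the hit rate after $k$ misses. Let $\hat Q_k$ be the proportion of failures among the trials that directly follow $k$ failures, and let $G$ be the event that there is such a trial. Their statistic is $\hat D_k:=\hat P_k+\hat Q_k-1$, which is defined on $F\cap G$. With a second likelihood comparison, MS (Theorem 3) prove that its expectation is negative for independent trials.

The count gives this result too. It uses the law of the trials only to say that an insertion multiplies the probability by a constant, so it also covers a shooter who really is streaky. Call $\mathbf X$ a *$k$-step shooter* if every sequence has positive probability and there is a function $g$ such that

$$
\mathbb P(X_t=1\mid X_1,\dots,X_{t-1})=g(X_{t-k},\dots,X_{t-1})\qquad\text{for all } t>k .
$$

Write $p_1:=g(1,\dots,1)$ and $p_0:=g(0,\dots,0)$.

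**Theorem 2.** *Let $\mathbf X$ be a $k$-step shooter.*

*(i) If $1\le k\le n-2$, then $E[\hat P_k(\mathbf X)\mid F]=p_1E[w(\mathbf Y)\mid F]<p_1$.*

*(ii) If $1\le k<n/2$, then $E[\hat D_k(\mathbf X)\mid F\cap G]<p_1-p_0$.*

The proof is in Appendix B. Independent trials have $p_1=p_0=p$, so part (ii) contains Theorem 3 of MS. It also proves that the bias is negative in the positive feedback models that MS study by simulation in their Appendix B.[^3]

## 4 Conclusion

A success can be inserted after any of $s$ streaks, but once inserted it is one of $s+1$ selected trials, unless the sequence ends in a streak. This observation proves the theorem of Miller and Sanjurjo and gives an exact expression for the bias.

## A Appendix: Section 2 Proofs

Throughout, $\mathbb P(\mathbf x)$ means $\mathbb P(\mathbf X=\mathbf x)$, and $\mathbb P(\mathbf y)$ means $\mathbb P(\mathbf Y=\mathbf y)$.

### A.1 Proof of Theorem 1

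By the definition of $\hat P_k$,

$$
\mathbb P(F)\,E\big[\hat P_k(\mathbf X)\mid F\big]=\sum_{(\mathbf x,t):\ t\in I_k(\mathbf x),\ x_t=1}\frac{\mathbb P(\mathbf x)}{|I_k(\mathbf x)|}. \tag{3}
$$

Group the pairs $(\mathbf x,t)$ by the sequence $\mathbf y\in\{0,1\}^{n-1}$ left when $x_t$ is deleted. The pairs in the group of $\mathbf y$ are exactly those obtained by inserting a $1$ directly after a streak of $\mathbf y$, with $t$ the position of the new entry. So if $\mathbf y$ has $s$ streaks, its group has $s$ pairs.

For each of them, $\mathbb P(\mathbf x)=p\,\mathbb P(\mathbf y)$. The insertion lengthens a run that already has at least $k$ ones, so $\mathbf x$ has $s+1$ streaks, and it ends in a streak exactly when $\mathbf y$ does. The selected trials of $\mathbf x$ correspond to its streaks that are not at the end. Thus $|I_k(\mathbf x)|$ is $s$ if $\mathbf y$ ends in a streak and $s+1$ otherwise, and the group sums to $p\,\mathbb P(\mathbf y)\,w(\mathbf y)$.

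Since $F$ is the event that $\mathbf Y$ contains a streak, adding the groups and dividing by $\mathbb P(F)$ gives the identity in (1). The strict inequality follows because $w\le1$, while the sequence of $k$ ones followed by $n-1-k\ge1$ zeros has weight $1/2$ and positive probability. $\blacksquare$

### A.2 The expected proportion when $k=1$

Let $q:=1-p$ and $B:=X_1+\dots+X_{n-2}$. Then $\mathbb P(F)=1-q^{n-1}$. The quantity $1-w(\mathbf Y)$ is $0$ if $X_{n-1}=1$, and is $1/(B+1)$ if $X_{n-1}=0$. In the latter case $F$ occurs exactly when $B\ge1$. Using $\binom{n-2}{j}\frac1{j+1}=\binom{n-1}{j+1}\frac1{n-1}$, we obtain

$$
\mathbb P(F)\,E[1-w(\mathbf Y)\mid F]
=q\sum_{j=1}^{n-2}\binom{n-2}{j}\frac{p^jq^{n-2-j}}{j+1}
=\frac{q(1-q^{n-1})}{(n-1)p}-q^{n-1}.
$$

By (1),

$$
E\big[\hat P_1(\mathbf X)\mid F\big]=p-\frac q{n-1}+\frac{pq^{n-1}}{1-q^{n-1}}=\frac p{1-q^{n-1}}-\frac q{n-1},
$$

which is (2). $\blacksquare$

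## B Appendix: Proof of Theorem 2

*(i)* The probability of a sequence is the probability of its first $k$ outcomes, multiplied by one factor for each later trial. That factor depends only on the trial's outcome and the $k$ outcomes before it.

Insert a $1$ directly after a streak of $\mathbf y$. The first $k$ outcomes do not change. The $k$ most recent outcomes are all ones both just before and just after the new trial, so every old trial keeps its factor. The new trial contributes the factor $p_1$. Hence $\mathbb P(\mathbf x)=p_1\mathbb P(\mathbf y)$, and Appendix A.1 applies with $p_1$ in place of $p$.

*(ii)* The event $G$ says that $\mathbf Y$ contains $k$ consecutive zeros. Restrict the sum in (3) to the sequences $\mathbf x$ for which $G$ holds. Deleting a $1$ cannot break up a block of zeros, so only groups whose $\mathbf y$ contains $k$ consecutive zeros can contribute. Each contributes at most $p_1\mathbb P(\mathbf y)w(\mathbf y)$. Dividing by $\mathbb P(F\cap G)$ gives

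$$
E\big[\hat P_k(\mathbf X)\mid F\cap G\big]\le p_1\,E\big[w(\mathbf Y)\mid F\cap G\big]<p_1 .
$$

The last inequality is strict because the sequence of weight $1/2$ used in Appendix A.1 now has $n-1-k\ge k$ consecutive zeros.

Exchanging zeros and ones gives $E[\hat Q_k(\mathbf X)\mid F\cap G]<1-p_0$. Adding the two bounds and subtracting $1$ proves (ii). $\blacksquare$

[^1]: Monotonicity of the same kind underlies results on the bias of adaptively collected sample means. See Nie, Tian, Taylor, and Zou (2018) and Shin, Ramdas, and Rinaldo (2020).

[^2]: The tools are classical. Removing one success is the usual way to prove $E[S_nf(S_n)]=np\,E[f(S_{n-1}+1)]$ for binomial $S_n$, a step familiar from the Stein–Chen method (Chen 1975). Building sequences by distributing successes among runs is standard in the theory of runs (Mood 1940).

[^3]: Rinott and Bar-Hillel (2015) earlier connected the bias with the estimation of Markov transition probabilities. Theorem 2 does not cover the hidden regime shift model that MS also simulate. MS note in a footnote that their own proof yields a variant of their theorem for independent trials with unequal success probabilities. Deletion shifts the later trials, so the present argument does not give that variant.
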